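# Mean Squared Error Matrices of Small Area Predictors in a High-Dimensional Fay–Herriot Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical best linear unbiased predictor (EBLUP) in the multivariate Fay–Herriot model with an unstructured covariance matrix, when the dimension $k$ may be as large as a small fixed fraction of the number $m$ of areas. Its mean squared error matrix (MSEM) is approximated with error $O(k^{1/2}m^{-3/2})$ in operator norm, which is $o(m^{-1})$ whenever $k=o(m)$. We also construct an exactly unbiased estimator of the MSEM that attains the optimal rate $m^{-1/2}$ for every linear combination of the characteristics, uniformly in $k$ over this range. The Prasad–Rao type approximation and estimator are shown to lose second-order accuracy when $k/\sqrt m\to\infty$, and to have nonvanishing errors when $k$ is proportional to $m$.

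## 1 Introduction

Model-based predictors of small area means are usually reported together with their mean squared errors. For the model of Fay and Herriot (1979), Prasad and Rao (1990) gave an approximation and an estimator whose error and bias are $o(m^{-1})$. Das, Jiang and Rao (2004) treated general linear mixed models, and Kubokawa (2011) obtained third-order accuracy. Normality was relaxed by Lahiri and Rao (1995) and Chen, Lahiri and Rao (2025). Rao and Rao (2026) give a recent review.

For $k$ correlated characteristics, Ito and Kubokawa (2018) allowed the covariance matrix $\Psi$ of the random effects to be completely unknown. They approximated the MSEM of the EBLUP with error $O(m^{-3/2})$ and estimated it with bias of the same order. Ito and Kubokawa (2020) considered nonnormal random effects.

All these results hold the number of variance parameters fixed. Here that number is $k(k+1)/2$, and Ito and Kubokawa (2018) observed numerically that higher dimensions require more areas. Variance component matrices of growing dimension have been studied by Fan and Johnstone (2019) and Xie and Johnstone (2026), whose subject is their spectra and their estimation. We know of no earlier treatment of the area-specific MSEM with growing $k$ and unequal sampling covariances.

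In this paper, we keep the predictor of Ito and Kubokawa (2018) unchanged. We allow general covariates, noncommuting sampling covariances and a number of variance parameters of order $m^2$. There are three main results.

1. The MSEM is approximated with error $O(k^{1/2}m^{-3/2})$ (Theorem 1). For fixed $k$, this recovers their approximation.
2. A new estimator is exactly unbiased for every $k$, every $\Psi\ge0$ and every distribution of the random effects. Under the conditions of Section 2, each of its entries has root mean squared error $O(m^{-1/2})$, with a constant free of $k$ (Theorem 2).
3. No estimator has a faster rate (Theorem 3).

Section 2 linearizes the EBLUP. Sections 3 and 4 treat approximation and estimation of the MSEM. Section 5 shows by example that the fixed-dimensional formulas fail beyond $k\asymp\sqrt m$.

Finally, several of our tools come from earlier work. The fixed-point equations in Section 3 are of the kind known as deterministic equivalents; see Hachem, Loubaton and Najim (2007), Wagner et al. (2012) and Louart (2021). We derive the version we need by the Stein–Poincaré method described in Pastur and Shcherbina (2011). Unbiased estimators based on the identity of Stein (1981) were used for small areas by Rivest and Belmonte (2000) and Datta et al. (2011), but their variance does not tend to zero. We remove that variance with leave-out cross products, a device related to those of Kline, Saggio and Sølvsten (2020).

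## 2 Empirical Best Linear Unbiased Prediction in High Dimension

Consider the model
$$
y_i=X_i\beta+v_i+\varepsilon_i,\qquad i=1,\dots,m,
$$
where $y_i\in\mathbb R^k$, $X_i$ is $k\times s$, and all $v_i$ and $\varepsilon_i$ are independent. We assume that $Ev_i=0$, $\mathrm{Cov}(v_i)=\Psi$ and $\varepsilon_i\sim\mathcal N_k(0,D_i)$ with known $D_i>0$. The target is $\theta_a=X_a\beta+v_a$. Put
$$
u_i=v_i+\varepsilon_i,\qquad \Sigma_i=\Psi+D_i,\qquad \bar D=m^{-1}\textstyle\sum_iD_i .
$$

Let $y,u,X$ be the stacked arrays, where $X$ has rank $s$, and let $D$ be block diagonal with blocks $D_i$. Write $H=X(X^\top X)^{-1}X^\top$, $M=I-H$ and $r=My$. Subscripts on stacked vectors and matrices denote blocks of size $k$. For $f\in\mathbb R^{mk}$, $[f]$ is the $k\times m$ matrix with columns $f_i$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

The two estimators of $\Psi$ used by Ito and Kubokawa (2018) are
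$$
\hat\Psi_0=\frac1m\sum_ir_ir_i^\top-\bar D,\qquad \hat\Psi_1=\hat\Psi_0-\mathcal B(\hat\Psi_0),
$$
where
$$
\mathcal B(A)=\frac1m\sum_{i,j}H_{ij}(A+D_j)H_{ji}-\frac1m\sum_i\{(A+D_i)H_{ii}+H_{ii}(A+D_i)\}.
$$
Let $\hat\Psi$ be either one. The matrix $\hat\Psi^+$ is obtained by replacing its negative eigenvalues with zero. For $A\ge0$, set $V(A)=I_m\otimes A+D$ and
$$
N(A)=V(A)^{-1}X\{X^\top V(A)^{-1}X\}^{-1}X^\top V(A)^{-1},\qquad P(A)=V(A)^{-1}-N(A).
$$
When no argument is shown, these matrices are evaluated at $\hat\Psi^+$. The EBLUP is
$$
\hat\theta_a^{EB}=y_a-D_az_a,\qquad z=Py=Pu .
$$

Fix constants $0<\underline d\le\overline d$ and $h\ge1$. We use the following conditions.

**(A1)** $\underline dI\le D_i\le\overline dI$ and $\|H_{ii}\|\le h/m$ for all $i$.

**(A2)** Each $v_i$ is the image of a standard normal vector under an odd map with Lipschitz constant at most $\overline d^{\,1/2}$.

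**(A3)** $\Psi\ge C_0(\sqrt k+\log m)m^{-1/2}I$, where $C_0=C_0(\underline d,\overline d,h)$ is sufficiently large.

The bound on $H_{ii}$ is the usual leverage condition. It follows from the conditions of Ito and Kubokawa (2018) when the covariates are bounded. Condition (A2) implies $\Psi\le\overline dI$, and for normal random effects it says nothing more. If the eigenvalues of $\Psi$ are bounded away from zero, (A3) holds for large $m$ and all $k\le cm$, for some $c>0$.

Write $\rho=k/m$. The conditions imply $(\sqrt k+\log m)^2/m\le(\overline d/C_0)^2$. Hence $\rho$ and $1/m$ can be made smaller than any given constant by enlarging $C_0$, which we do finitely many times. Conditions (A1)–(A3) are assumed throughout, except in Theorem 2(1).

Constants $c,C,C_p$ depend only on $\underline d,\overline d,h$ and, where indicated, $p$. For a random scalar, vector or matrix, **$F=O(t)$ means that the norm of $F$ has $L^p$ norm at most $C_pt$ for every $p$.** The operator norm is used for matrices unless stated otherwise. The letter $x$ always denotes a deterministic unit vector in $\mathbb R^k$.

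The *slope* of a locally Lipschitz function of $u$ is
$$
|\nabla F|(u)=\limsup_{u'\to u}|F(u')-F(u)|/|u'-u|.
$$
By (A2) and the Gaussian inequality of Maurey and Pisier (Pisier, 1986), every real locally Lipschitz $F$ of polynomial growth satisfies
$$
\|F-EF\|_{L^p}\le C\sqrt p\,\big\||\nabla F|\big\|_{L^p},\qquad p\ge2. \tag{1}
$$
This also holds conditionally on any set of the $u_i$. Odd functions have mean zero, so (1) has the following two consequences.

**(P1)** If $f$ is an odd vector-valued function with slope $O(t)$, then $Bf=O(t\|B\|_F)$ for every deterministic matrix $B$. This follows by applying (1) to each row and using Minkowski's inequality.

**(P2)** For $\sqrt\rho\le t\le1$, call $w(u)\in\mathbb R^k$ a *weight of size $t$* if it is even, $w=O(t)$, and its slope is $O(m^{-1/2})$. If $f(u)\in\mathbb R^k$ is odd with slope $O(1)$, then $f=O(\sqrt k)$ and $w^\top f=O(t)$. Indeed, $w^\top f$ is odd with slope $O(t+\sqrt\rho)$.

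We next record some deterministic bounds. Since $H\ge0$, we have $\|H_{ij}\|\le h/m$. Thus $\|\mathcal B(0)\|\le C/m$, and the linear part of $\mathcal B$ has norm at most $C/m$ for both matrix norms. Also $0\le P(A)\le\underline d^{-1}I$. At any $A\geq 0$, differentiation gives
$$
dP=-P(I\otimes dA)P,\qquad dN=-V^{-1}(I\otimes dA)N-N(I\otimes dA)P. \tag{2}
$$
Since $0\le X(X^\top V^{-1}X)^{-1}X^\top\le\|V\|H$, it follows that
$$
\|N_{ij}(A)\|\le C(1+\|A\|)/m,\qquad \|dN_{ij}(A)\|\le C(1+\|A\|)^2\|dA\|/m. \tag{3}
$$

We shall need versions of $\hat\Psi_0$ with some areas left out. Let $J$ be a set of at most $\sqrt m$ areas, and let $u^J$ be $u$ with the blocks in $J$ set to zero. For a deterministic matrix $K$ with $\|K_{ij}\|\le2h/m$, define
$$
r^{J,K}=(I-K)u^J,\qquad A_{J,K}=\frac1m[r^{J,K}][r^{J,K}]^\top-\bar D,\qquad Q_{J,K}=(A_{J,K}^++D_a)^{-1}.
$$
In particular, $\hat\Psi_0=A_{\emptyset,H}$. Write
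$$
Q_J=Q_{J,0},\quad Q=Q_\emptyset,\quad R=(\hat\Psi^++D_a)^{-1},\quad \delta^\circ=\frac1mE\,\mathrm{tr}(\Sigma_aQ),\quad \kappa^\circ=\frac1{1+\delta^\circ}.
$$
A function is *sign-invariant* if it is unchanged when any single $u_i$ is replaced by $-u_i$.

**Lemma 1.**

(1) *We have $[r^{J,K}]=O(\sqrt m)$ and $\hat\Psi-\hat\Psi_0=O(m^{-1})$. For $A=A_{J,K}$ or $\hat\Psi$, we have $A-\Psi=O(\sqrt\rho)$, and $A>0$ outside an event of probability at most $Ce^{-(\log m)^2}$. The matrices $A^+$ and $(A^++D_i)^{-1}$ are even and have slope $O(m^{-1/2})$ in Frobenius norm.*

(2) *We have $(Q_{J,K}-Q_J)x=O(\sqrt k/m)$. For a sign-invariant weight $w$ of size $t$, we have $x^\top(R-Q)w=O(t/m)$.*

(3) *We have $m^{-1}\mathrm{tr}(\Sigma_aQ_{J,K})=\delta^\circ+O(\sqrt k/m)$.*

**Proof.** Let $\ell>0$ and $\tau=(\sqrt k+\ell)/\sqrt m$. The variables $x^\top u_i$ are independent and uniformly sub-Gaussian. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^k$ points give
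$$
\Big\|\frac1m\sum_{i\notin J}(u_iu_i^\top-\Sigma_i)\Big\|\le C(\tau+\tau^2)
$$
with probability at least $1-2e^{-\ell^2}$. Since $\|K\|\le2h$ and $\|K\|_F^2\le4h^2k$, Gaussian concentration gives $|Ku^J|\le C\sqrt m\,\tau$ with probability at least $1-e^{-\ell^2}$. On the intersection of these events,
$$
\|[u^J]\|+|Ku^J|\le C\sqrt m(1+\tau),\qquad \|A_{J,K}-\Psi\|\le C(\tau+\tau^2). \tag{4}
$$
Together with the bounds on $\mathcal B$, this proves the moment assertions in (1). Positivity follows from (A3) by taking $\ell=\log m$. For the slopes, note that $\|dA_{J,K}\|_F\le Cm^{-1}\|[r^{J,K}]\|\,|du|$. The map $A\mapsto A^+$ is the Frobenius projection onto a convex cone, so it is 1-Lipschitz.

All quantities used below are bounded by polynomials in $m$ and $|u|$. Altering them on the exceptional event in (1) therefore costs $O(m^{-n})$ for every $n$. Accordingly, we drop the superscript $+$ in algebraic identities and derivative formulas without further comment.

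For (2), put $\mathcal E=A_{J,K}-A_{J,0}$. Then $m\mathcal E=\sum_{i,j\notin J}F_{ij}$, where
$$
F_{ij}=-K_{ji}u_iu_j^\top-u_iu_j^\top K_{ij}^\top+\sum_lK_{li}u_iu_j^\top K_{lj}^\top .
$$
Let $w$ and $w'$ be sign-invariant weights of sizes $t$ and $1$. By (P2), $F_{ij}w=O(\sqrt k/m)$ and $w'^\top F_{ij}w=O(t/m)$.

Multiplying the $u_i$ by independent random signs $\sigma_i$ preserves the law of $u$ and multiplies these terms by $\sigma_i\sigma_j$. For fixed Euclidean vectors $f_{ij}$, the Khintchine inequality of order two states that
$$
\Big\|\sum_{i,j}\sigma_i\sigma_jf_{ij}\Big\|_{L^p}\le\sum_i|f_{ii}|+C_p\Big(\sum_{i\ne j}|f_{ij}|^2\Big)^{1/2}.
$$
Hence $\mathcal Ew=O(\sqrt k/m)$ and $w'^\top\mathcal Ew=O(t/m)$. Now use
$$
Q_{J,K}-Q_J=-Q_{J,K}\mathcal EQ_J=-Q_J\mathcal EQ_J+Q_J\mathcal EQ_{J,K}\mathcal EQ_J .
$$
The vectors $Q_Jx$ and $Q_Jw$ are sign-invariant weights, $k/m^2\le t/m$, and $R-Q_{\emptyset,H}=O(m^{-1})$. Both assertions follow.

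For (3), part (2) gives $\mathrm{tr}\,\Sigma_a(Q_{J,K}-Q_J)=O(k^{3/2}/m)$. Also
$$
|\mathrm{tr}\,\Sigma_a(Q_J-Q)|\le Cm^{-1}\sum_{j\in J}|u_j|^2=O(k/\sqrt m).
$$
Both bounds are $O(\sqrt k)$. Finally, inequality (1) gives, for every $i$,
$$
m^{-1}\mathrm{tr}\,\Sigma_i(Q-EQ)=O(\sqrt\rho/m). \tag{5}
$$
This proves (3). □

The next lemma controls the generalized least squares step, in which every area has its own random weight matrix.

**Lemma 2.** *We have $[z]=O(\sqrt m)$, and $z$ is odd with slope $O(1)$.*

**Proof.** Let $\Omega=\{u:\|[u]\|+|Hu|\le C_1\sqrt m\}$. By (4), we can choose $C_1$ so that $\Pr(u\notin\Omega)\le3e^{-m}$. The set $\Omega$ is compact, convex and symmetric. The Euclidean projection $\pi$ onto it is therefore odd and 1-Lipschitz.

Regard $z=P(A)u$ as a function of $(A,u)$. By (2),
$$
dz=P\,du-P(I\otimes dA)z,\qquad |(I\otimes dA)z|\le\|[z]\|\,\|dA\|_F. \tag{6}
$$
On $\Omega$, the matrix $\hat\Psi^+$ is bounded and has Frobenius slope at most $Cm^{-1/2}$. By (3), we also have $\sum_j\|P_{ij}\|\le C$ and $\max_j|z_j|\le C\sqrt m$ there. Thus, on $\Omega$,
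$$
|\nabla z_i|\le C,\qquad |\nabla z|\le C(1+\|[z]\|/\sqrt m).
$$

Put $Z=[z(\pi(u))]$. The first bound and (P1) give $E|Z^\top x|^2\le Cm$. Let $p=k+\log m$, and let $\nu<\infty$ be the $L^p$ norm of $\|Z\|$. Apply (1) to $|Z^\top x|$ for each $x$ in a $1/2$-net with at most $5^k$ points. The second bound gives
$$
\nu\le2\cdot5^{k/p}\{C\sqrt m+C\sqrt p\,(1+\nu/\sqrt m)\}.
$$
Since $p/m$ is small, $\nu\le C\sqrt m$.

The bound $|z|\le|u|/\underline d$ handles the event $u\notin\Omega$. It also handles any fixed moment of order above $p$, since then $m$ is bounded in terms of that order. Thus $[z]=O(\sqrt m)$, and (6) gives the slope bound. □

When $k\asymp m$, the term $u_au_a^\top/m$ in $\hat\Psi$ has norm of order one. The following lemma shows that its effect on the predictor reduces to the scalar factor $\kappa^\circ$.

**Lemma 3.** *Let $\xi=Q_{\{a\}}x$, which is independent of $u_a$. Then*
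$$
x^\top z_a=\kappa^\circ\xi^\top u_a-x^\top\{N(\Psi)u\}_a+O(\sqrt k/m).
$$
*In particular, $x^\top z_a=\kappa^\circ\xi^\top u_a+O(m^{-1/2})$.*

**Proof.** We treat the two terms of $z_a=Ru_a-(Nu)_a$ in turn.

Let $r^\circ,A^\circ,Q^\circ$ correspond to $(J,K)=(\{a\},H)$, and put $\xi^\circ=Q^\circ x$. These are independent of $u_a$. With $f_i=H_{ia}u_a$, we have $\hat\Psi=A^\circ+u_au_a^\top/m+\mathcal E_a$, where
$$
m\mathcal E_a=\Gamma+\Gamma^\top+\sum_if_if_i^\top+m(\hat\Psi-\hat\Psi_0),\qquad
\Gamma=u_ar_a^{\circ\top}-\sum_if_ir_i^{\circ\top}-f_au_a^\top .
$$
Both $\sqrt m\,r_a^\circ$ and $mf_i$ are odd with bounded slope. By (P2),
$$
r_a^\circ=O(\sqrt\rho),\quad r_a^{\circ\top}\xi^\circ=O(m^{-1/2}),\quad f_i=O(\sqrt k/m),\quad f_i^\top\xi^\circ=O(m^{-1}).
$$
Since $[r^\circ]=O(\sqrt m)$, we obtain $\sum_if_ir_i^{\circ\top}=O(\sqrt k)$ and $\sum_ir_i^\circ(f_i^\top\xi^\circ)=O(1)$. The vector $[r^\circ]^\top\xi^\circ$ is odd, has slope $O(1)$ and does not involve $u_a$. Applying (P1) conditionally on $u_a$ gives $\sum_if_i(r_i^{\circ\top}\xi^\circ)=O(\sqrt\rho)$. These bounds show that
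$$
\mathcal E_a=O(\sqrt k/m),\qquad \mathcal E_a\xi^\circ=O(m^{-1}). \tag{7}
$$

From $x=(A^\circ+D_a)\xi^\circ$ we get
$$
x^\top Ru_a=(1-u_a^\top Ru_a/m)\,\xi^{\circ\top}u_a-u_a^\top R\mathcal E_a\xi^\circ .
$$
The last term is $O(\sqrt k/m)$. By (7) and the Sherman–Morrison formula,
$$
1-u_a^\top Ru_a/m=(1+u_a^\top Q^\circ u_a/m)^{-1}+O(\sqrt k/m).
$$
Conditionally on $Q^\circ$, (1) gives $u_a^\top Q^\circ u_a=\mathrm{tr}(\Sigma_aQ^\circ)+O(\sqrt k)$. By Lemma 1(3), the last display is therefore $\kappa^\circ+O(\sqrt k/m)$. Moreover, $\xi^\circ-\xi=O(\sqrt k/m)$ is independent of $u_a$. Hence
$$
x^\top Ru_a=\kappa^\circ\xi^\top u_a+O(\sqrt k/m).
$$

For the second term, put $n_j=N_{ja}x$, $n_j^0=N_{ja}(\Psi)x$ and $F=\sum_j(n_j-n_j^0)^\top u_j$. Since $F$ is odd, it suffices to show that its slope is $O(\sqrt k/m)$. By (2),
$$
dF=\sum_j(n_j-n_j^0)^\top du_j-x^\top R\,dA\,(Nu)_a-\sum_jn_j^\top dA\,z_j ,
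$$
where $A=\hat\Psi^+$ has Frobenius slope $O(m^{-1/2})$. By (3), $(\sum_j|n_j-n_j^0|^2)^{1/2}=O(\sqrt k/m)$. It remains to prove that
$$
(Nu)_a=O(\sqrt\rho),\qquad \Big\|\sum_jn_jz_j^\top\Big\|_F=O(\sqrt\rho). \tag{8}
$$

The vector $VNu=u-Vz$ lies in the column space of $X$, so $(Nu)_a=R\{H(u-Vz)\}_a$. By Lemma 2, $u-Vz$ is odd with slope $O(1)$. The $a$-th block row of $H$ has squared Frobenius norm $\mathrm{tr}H_{aa}\le h\rho$. Thus (P1) gives the first bound in (8).

The linear map $z\mapsto\sum_jn_j^0z_j^\top$ has squared Frobenius norm $k\sum_j|n_j^0|^2\le C\rho$, so (P1) bounds its value by $O(\sqrt\rho)$. The remaining part of the second bound in (8) is at most $\|[z]\|(\sum_j|n_j-n_j^0|^2)^{1/2}=O(\sqrt\rho)$.

The last assertion of the lemma follows from $\sum_j|n_j^0|^2\le C/m$. □

## 3 Second-order Approximation of Mean Squared Error Matrix for Growing Dimension

In this section the random effects are normal, except in Lemma 5(1). Let $z^0=P(\Psi)y$. The vector $\varepsilon-Dz^0$ is uncorrelated with $r$, and $z-z^0$ is a function of $r$. This gives the usual decomposition
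$$
\begin{aligned}
\mathrm{MSEM}(\hat\theta_a^{EB})&=E[(\hat\theta_a^{EB}-\theta_a)(\hat\theta_a^{EB}-\theta_a)^\top]\\
&=G_{1a}+G_{2a}+D_aE[(z_a-z_a^0)(z_a-z_a^0)^\top]D_a,
\end{aligned}\tag{9}
$$
where $G_{1a}=D_a-D_a\Sigma_a^{-1}D_a$ and $G_{2a}=D_aN_{aa}(\Psi)D_a$. Ito and Kubokawa (2018) approximate the third term by
$$
G_{3a}=\frac1{m^2}D_a\Sigma_a^{-1}\sum_i\{\Sigma_i\Sigma_a^{-1}\Sigma_i+\mathrm{tr}(\Sigma_i\Sigma_a^{-1})\Sigma_i\}\Sigma_a^{-1}D_a .
$$

To define its replacement, let
$$
\mathcal F(B)=\Big\{\Sigma_a-\frac1m\sum_i\frac{\mathrm{tr}(\Sigma_iB)}{m+\mathrm{tr}(\Sigma_iB)}\Sigma_i\Big\}^{-1}.
$$
For small $\rho$, this maps $\{0\le B\le2\underline d^{-1}I\}$ into itself with Lipschitz constant $C\rho\le1/2$. Let $\bar Q$ be its unique fixed point in that set. Put $\delta_i=\mathrm{tr}(\Sigma_i\bar Q)/m$ and $\kappa=1/(1+\delta_a)$. The linear map
$$
\mathcal L(B)=\frac1{m^2}\sum_i\frac{\bar Q\{\Sigma_iB\Sigma_i+\mathrm{tr}(\Sigma_iB)\Sigma_i\}\bar Q}{(1+\delta_i)^2}
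$$
also has norm at most $C\rho\le1/2$. Let $\bar U$ be the unique solution of $\bar U=\mathcal L(\bar Q\Sigma_a\bar Q+\bar U)$. Both $\bar Q$ and $\bar U$ can be computed by geometrically convergent iteration. Define
$$
G_{3a}^*=D_a\{(\kappa\bar Q-\Sigma_a^{-1})\Sigma_a(\kappa\bar Q-\Sigma_a^{-1})+\kappa^2\bar U\}D_a. \tag{10}
$$
Since $\delta_i$, $\bar Q-\Sigma_a^{-1}$ and $\bar U$ are all $O(\rho)$, we have
$$
G_{3a}^*=G_{3a}+O(\rho^2). \tag{11}
$$

**Lemma 4.** *We have $EQ=\bar Q+O(m^{-1})$ and*
$$
E[(Q-\bar Q)\Sigma_a(Q-\bar Q)]=\bar U+O(\sqrt\rho/m).
$$

**Proof.** Stein's identity states that $E[u_i^\top f]=E\,\mathrm{tr}(\Sigma_i\,\partial f/\partial u_i^\top)$ when $f$ is locally Lipschitz and $f$ and its derivative have polynomial growth. When only $u_i$ varies, $dQ=-m^{-1}Q(du_i\,u_i^\top+u_i\,du_i^\top)Q$.

Put $\hat\delta_i=\mathrm{tr}(\Sigma_iQ)/m$. Let $\eta$ be a bounded deterministic vector and $w$ a weight of size $t$. Taking $f=(\eta^\top u_i)Qw$ gives
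$$
E[(1+\hat\delta_i)(\eta^\top u_i)(u_i^\top Qw)]
=E[\eta^\top\Sigma_iQw]+E\Big[(\eta^\top u_i)\,\mathrm{tr}\Big(\Sigma_iQ\frac{\partial w}{\partial u_i^\top}\Big)\Big]+O(t/m). \tag{12}
$$
The remainder is $-m^{-1}E[(\eta^\top u_i)\,w^\top Q\Sigma_iQu_i]$, which is bounded by (P2).

First take $w=x$. By (5), we may replace $\hat\delta_i$ by its mean, so that
$$
E[u_iu_i^\top Q]=\Sigma_i\,EQ/(1+E\hat\delta_i)+O(m^{-1}). \tag{13}
$$
Average over $i$ and use $(m^{-1}\sum_iu_iu_i^\top+D_a-\bar D)Q=I$. This yields $EQ=\mathcal F(EQ)+O(m^{-1})$, and the contraction property proves the first assertion. By (5), it also follows that
$$
\hat\delta_i=\delta_i+O(\sqrt\rho/m). \tag{14}
$$

Next take $\eta=\bar Qx$ and $w=\Sigma_a(Q-\bar Q)x$, a weight of size $\sqrt\rho$. Write $W=Q\Sigma_aQ$ and $U=E[(Q-\bar Q)\Sigma_a(Q-\bar Q)]$. Since $Q-\bar Q=\bar Q(\bar Q^{-1}-Q^{-1})Q$,
$$
x^\top Ux=\frac1m\sum_iE\Big[\frac{\eta^\top\Sigma_iQw}{1+\delta_i}-(\eta^\top u_i)(u_i^\top Qw)\Big].
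$$
By (12) and (14), this equals
$$
\frac1{m^2}\sum_i\frac{E\big[(\eta^\top u_i)\{\mathrm{tr}(\Sigma_iW)\,u_i^\top Qx+x^\top Q\Sigma_iWu_i\}\big]}{1+\delta_i}+O(\sqrt\rho/m).
$$
The terms are evaluated as follows:
$$
\begin{aligned}
m^{-1}\mathrm{tr}(\Sigma_iW)&=m^{-1}\mathrm{tr}(\Sigma_iEW)+O(\sqrt\rho/m)&&\text{by (1)},\\
E[(\eta^\top u_i)(u_i^\top Qx)]&=\eta^\top\Sigma_i\eta/(1+\delta_i)+O(m^{-1})&&\text{by (13)},\\
x^\top Q\Sigma_iWu_i&=\eta^\top\Sigma_i(EW)u_i+O(\sqrt\rho)&&\text{by (P2)}.
\end{aligned}
$$
Inserting another factor $(1+\delta_i)^{-1}$ in the contribution of the last line costs $O(\rho/m)$. Thus $U=\mathcal L(EW)+O(\sqrt\rho/m)$.

By the first assertion, $EW=\bar Q\Sigma_a\bar Q+U+O(m^{-1})$. Hence $U-\bar U=\mathcal L(U-\bar U)+O(\sqrt\rho/m)$, which proves the second assertion. □

To control the cross term arising from Lemma 3, we need the derivatives $T_{ji}=\partial z_j/\partial y_i^\top$. They exist almost everywhere because $z$ is locally Lipschitz.

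**Lemma 5.**

(1) *Without assuming normal random effects, $x^\top(T_{aa}-ET_{aa})x=O(m^{-1/2})$.*

(2) *Under normality, every weight $w$ of size $t$ satisfies*
$$
E[x^\top T_{aa}w]=\kappa^\circ E[x^\top Rw]+O(t/m).
$$

**Proof.** When $u_i$ moves in the direction $w$, the derivative of $\hat\Psi_0$ is
$$
\dot\Psi_0=\frac1m\sum_l\{(M_{li}w)r_l^\top+r_l(M_{li}w)^\top\}=O(t\sqrt k/m). \tag{15}
$$
By (6), $x^\top T_{ji}w=x^\top P_{ji}w-\sum_nx^\top P_{jn}\dot\Psi z_n$, where $\dot\Psi$ is the derivative of $\hat\Psi$. The difference $\dot\Psi-\dot\Psi_0$ is $O(t\sqrt k/m^2)$ and contributes $O(t/m)$.

Let $\omega_{ij}=1(i=j)+1/m$. By (3) and Lemma 1, $P_{nj}x/\omega_{jn}$ is a weight of size $1$ and $M_{li}w/\omega_{li}$ is a weight of size $t$. By (P2), the second summand in (15) therefore also contributes $O(t/m)$. Thus
$$
x^\top T_{ji}w=x^\top P_{ji}w-\frac1m\sum_{n,l}c_{nl}\,r_l^\top z_n+O(t/m),\qquad c_{nl}=x^\top P_{jn}M_{li}w. \tag{16}
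$$
Here $c_{nl}/(\omega_{jn}\omega_{li})$ is $O(t)$ with slope $O(m^{-1/2})$, and $r_l^\top z_n$ is $O(k)$ with slope $O(\sqrt k)$. For $w=x$, the explicit part of (16) has slope $O(m^{-1/2})$. This proves (1).

For (2), put $\mu_{ln}=E[r_l^\top z_n]$ and $\mu=\max_{l\ne n}|\mu_{ln}|$. By inequality (1),
$$
|\mathrm{Cov}(c_{nl},r_l^\top z_n)|\le C\sqrt\rho\,\omega_{jn}\omega_{li}.
$$
Since $\sqrt\rho\le t$, we obtain
$$
E[x^\top T_{ji}w]=E[x^\top P_{ji}w]-\frac1m\sum_{n,l}(Ec_{nl})\mu_{ln}+O(t/m). \tag{17}
$$
If $j\ne i$, then $\sum_n\omega_{jn}\omega_{ni}=3/m$. Taking deterministic $w$ in (17) gives $\|ET_{ji}\|\le C(1+\mu)/m$. Lemma 2 gives $\|ET_{ii}\|\le C$. On the other hand, Stein's identity gives
$$
\mu_{ln}=\sum_i\mathrm{tr}(\Sigma_iM_{il}\,ET_{ni}). \tag{18}
$$
For $l\ne n$, these bounds imply $\mu\le C\rho(1+\mu)$. Hence $\mu\le1$.

Put $\lambda=1-\mu_{aa}/m$. For $i=j=a$, the terms of the sum in (17) other than $n=l=a$ now contribute $O(t/m)$ in total. Since $P_{aa}=R+O(m^{-1})$,
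$$
E[x^\top T_{aa}w]=\lambda E[x^\top Rw]+O(t/m).
$$
Finally, (18) and Lemma 1(2) give
$$
m(1-\lambda)=\mathrm{tr}(\Sigma_aET_{aa})+O(\rho)=\lambda m\delta^\circ+O(\rho).
$$
Thus $\lambda=\kappa^\circ+O(\rho/m)$, which completes the proof. □

**Theorem 1.** *Under (A1)–(A3) and normality of the random effects,*
$$
\big\|\mathrm{MSEM}(\hat\theta_a^{EB})-G_{1a}-G_{2a}-G_{3a}^*\big\|\le C\,\frac{k^{1/2}}{m^{3/2}} .
$$
*With $G_{3a}$ in place of $G_{3a}^*$, the error is at most $C(k^{1/2}m^{-3/2}+k^2m^{-2})$.*

**Proof.** Let $F=x^\top(z_a-z_a^0)$ and $\zeta=(\kappa^\circ Q_{\{a\}}-\Sigma_a^{-1})x$. Then $w=\Sigma_a\zeta$ is a sign-invariant weight of size $\sqrt\rho$, independent of $u_a$. Lemma 3 gives $F-\zeta^\top u_a=O(\sqrt k/m)$, so
$$
EF^2=2E[F\,\zeta^\top u_a]-E[\zeta^\top\Sigma_a\zeta]+O(k/m^2).
$$
By Stein's identity and Lemma 5(2),
$$
E[F\,\zeta^\top u_a]=E[x^\top\{T_{aa}-P_{aa}(\Psi)\}w]=E[x^\top(\kappa^\circ R-\Sigma_a^{-1})w]+O(\sqrt\rho/m).
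$$
The identity $(Q_{\{a\}}-Q)x=m^{-1}Qu_a(u_a^\top\xi)$ and (P2) give
$$
(Q_{\{a\}}-Q)x=O(\sqrt k/m),\qquad w^\top(Q_{\{a\}}-Q)x=O(\sqrt\rho/m). \tag{19}
$$
By (19) and Lemma 1(2), we may replace $R$ by $Q_{\{a\}}$ above. Therefore
$$
EF^2=E[\zeta^\top\Sigma_a\zeta]+O(\sqrt\rho/m).
$$

Lemma 4 gives $\kappa^\circ=\kappa+O(\rho/m)$. Using (19) again, we may replace $\zeta$ by
$$
(\kappa\bar Q-\Sigma_a^{-1})x+\kappa(Q-\bar Q)x
$$
with an error of the same order. By Lemma 4, the expected cross product of these two summands is $O(\rho/m)$, and the second summand contributes $\kappa^2x^\top\bar Ux+O(\sqrt\rho/m)$. All bounds are uniform in $x$, so (9) and (10) give the first assertion. The second follows from (11). □

Thus the new approximation has error $o(m^{-1})$ for all $k=o(m)$, and the earlier one has this property for $k=o(\sqrt m)$.

## 4 Unbiased Estimation of Mean Squared Error Matrix

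The random effects are no longer assumed normal. We have $\hat\theta_a^{EB}-\theta_a=\varepsilon_a-D_az_a$, and Stein's identity in $\varepsilon_a$ gives
$$
\mathrm{MSEM}(\hat\theta_a^{EB})=D_a+D_aE[z_az_a^\top-T_{aa}-T_{aa}^\top]D_a. \tag{20}
$$
Only second moments of the $v_i$ are needed here, because $z$ grows at most linearly in $u$ and its derivative at most quadratically.

The statistic $T_{aa}$ is computed from (6) and (15). When $\hat\Psi$ has nonzero eigenvalues $\lambda_i$, the derivative of the positive-part map multiplies the $(i,j)$ entry in the eigenbasis by $(\lambda_i^++\lambda_j^+)/(|\lambda_i|+|\lambda_j|)$.

The term $z_az_a^\top$ in (20) fluctuates at order one. We cancel this fluctuation with a statistic of mean zero. For a set $J$ of areas, let $\tilde\beta_J$ be the ordinary least squares estimator based on $J$. Fix an area $b\ne a$.

**Lemma 6.** *Let $q=\lceil8h\log(4s)\rceil$. Then $6q+2\le\sqrt m$. For some $L\ge m/(7q)$, there are disjoint sets $J_l,J_l',J_l''$, $l=1,\dots,L$, each consisting of $q$ areas other than $a$ and $b$, such that*
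$$
\sum_{j\in J}X_j^\top X_j\ge\frac q{2m}X^\top X\qquad\text{for }J=J_l\text{ and }J=J_l'. \tag{21}
$$

**Proof.** Since $s=\mathrm{tr}H\le hk$, we have $q\le C\sqrt k$, and the first assertion follows because $\rho$ is small.

We use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). Suppose that $m$ nonnegative definite $s\times s$ matrices have sum $I$ and norms at most $h/m$. Then the sum of a random subset of $q$ of them has smallest eigenvalue below $q/(2m)$ with probability at most $se^{-q/(8h)}$. For our $q$, this probability is at most $1/4$.

Apply the bound to the matrices $(X^\top X)^{-1/2}X_i^\top X_i(X^\top X)^{-1/2}$. Form $n=\lfloor m/(3q)\rfloor$ disjoint triples of sets at random. On average at least $n/2$ triples satisfy (21), so some outcome has at least that many. Discarding the at most two triples that contain $a$ or $b$ leaves at least $n/2-2\ge m/(7q)$. □

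These sets depend only on the design. Define
$$
S_{lj}=(y_j-X_j\tilde\beta_{J_l})(y_j-X_j\tilde\beta_{J_l'})^\top-D_j,
$$
and let $\Delta_l$ be the symmetric part of $S_{la}-q^{-1}\sum_{j\in J_l''}S_{lj}$.

Let $I_l=\{a,b\}\cup J_l\cup J_l'\cup J_l''$, and let $e_{li}=y_i-X_i\tilde\beta_{I_l^c}$ be the residuals from the fit without $I_l$. Put
$$
R_l=\Big\{\Big(\frac1m\sum_{i\notin I_l}e_{li}e_{li}^\top-\bar D\Big)^++D_a\Big\}^{-1},\qquad
\tilde\delta_l=\frac{e_{lb}^\top R_le_{lb}+\mathrm{tr}\{R_l(D_a-D_b)\}}m,
$$
and $B_l=R_l/(1+\max\{\tilde\delta_l,0\})$. The proposed estimator is
$$
\mathrm{msem}^*(\hat\theta_a^{EB})=D_a+D_a\Big\{z_az_a^\top-T_{aa}-T_{aa}^\top-\frac1L\sum_{l=1}^LB_l\Delta_lB_l\Big\}D_a. \tag{22}
$$

**Theorem 2.**

(1) *Let $k$, $\Psi\ge0$ and the distributions of the $v_i$ be arbitrary. For any choice of disjoint sets for which the least squares estimators above exist,*
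$$
E[\mathrm{msem}^*(\hat\theta_a^{EB})]=\mathrm{MSEM}(\hat\theta_a^{EB}).
$$

(2) *Under (A1)–(A3), with the sets of Lemma 6,*
$$
\sup_{|x|=1}E\Big[\big(x^\top\{\mathrm{msem}^*(\hat\theta_a^{EB})-\mathrm{MSEM}(\hat\theta_a^{EB})\}x\big)^2\Big]\le\frac Cm .
$$

**Proof.** Let $j\in\{a\}\cup J_l''$. The vectors $u_j$, $\tilde\beta_{J_l}-\beta$ and $\tilde\beta_{J_l'}-\beta$ are independent with mean zero. Hence $ES_{lj}=\Psi$ and $E\Delta_l=0$. The matrix $B_l$ is bounded and uses none of the areas entering $\Delta_l$. Thus $E[B_l\Delta_lB_l]=0$, and (20) proves (1).

For (2), by Lemma 5(1) and $\|D_a\|\le\overline d$, it suffices to show that
$$
\Xi=(x^\top z_a)^2-\frac1L\sum_lx^\top B_l\Delta_lB_lx
$$
has variance at most $C/m$.

Write $Y=u_au_a^\top-\Sigma_a$ and $\Delta_l=Y+\tilde\Delta_l$. The matrix $\tilde\Delta_l$ consists of $-q^{-1}\sum_{j\in J_l''}(u_ju_j^\top-\Sigma_j)$ and of products containing a factor $X_j(\tilde\beta_J-\beta)$, with $J=J_l$ or $J_l'$. By (21), such a factor is a linear function of $u$ with operator norm at most $(2h/q)^{1/2}$. Consequently, for deterministic unit vectors $x$ and $x'$,
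$$
x^\top Yx'=O(1),\qquad x^\top\tilde\Delta_lx'=O(q^{-1/2}). \tag{23}
$$
Moreover, $\tilde\Delta_l$ has conditional mean zero given all areas outside the $l$-th triple, including area $a$.

We first simplify $B_l$. The areas outside $I_l$ satisfy $\sum_{i\notin I_l}X_i^\top X_i\ge X^\top X/2$. Thus $R_l=Q_{I_l,K}$, where $K$ is their hat matrix extended by zeros, and $\|K_{ij}\|\le2h/m$. Also $e_{lb}=u_b+O(\sqrt\rho)$, and $u_b$ is independent of $R_l$. By (1) and Lemma 1(3),
$$
\tilde\delta_l=m^{-1}\mathrm{tr}(\Sigma_aR_l)+O(m^{-1/2})=\delta^\circ+O(m^{-1/2}).
$$
With $\xi_l=Q_{I_l}x$, Lemma 1(2) gives $B_lx=\kappa^\circ\xi_l+O(m^{-1/2})$. The pair $(B_lx,\xi_l)$ is independent of $\Delta_l$. Hence (23) gives
$$
x^\top B_l\Delta_lB_lx=(\kappa^\circ)^2(\xi_l^\top Y\xi_l+\chi_l)+O(m^{-1/2}),\qquad \chi_l=\xi_l^\top\tilde\Delta_l\xi_l. \tag{24}
$$

We next average the terms $\xi_l^\top Y\xi_l$. For disjoint $J$ and $J'$, the resolvent identity gives
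$$
(Q_{J\cup J'}-Q_J)x=\frac1mQ_J\sum_{j\in J'}u_j\,(u_j^\top Q_{J\cup J'}x)=O\big(\sqrt{|J'|/m}\big), \tag{25}
$$
because $[u]=O(\sqrt m)$ and each scalar coefficient is $O(1)$. In particular, $\xi_l-\xi=O(\sqrt{q/m})$.

The average $\bar\xi=L^{-1}\sum_l\xi_l$ satisfies a better bound. Averaging (25) gives $\bar\xi-\xi=m^{-1}Q_{\{a\}}[u]g$. Here $g_b=O(1)$, and the other nonzero coordinates of $g\in\mathbb R^m$ are $3qL$ variables of order $O(1/L)$. Since $q/L\le7q^2/m\le1$, we have $g=O(1)$ and $\bar\xi-\xi=O(m^{-1/2})$. All the vectors $\xi,\xi_l$ are independent of $Y$, so
$$
\frac1L\sum_l\xi_l^\top Y\xi_l=\xi^\top Y\xi+2\xi^\top Y(\bar\xi-\xi)+O(q/m)=\xi^\top Y\xi+O(m^{-1/2}). \tag{26}
$$

It remains to average the $\chi_l$. By (23), $E\chi_l^2\le C/q$. For $l\ne n$, let $\chi_l^{(n)}$ be $\chi_l$ with $\xi_l$ replaced by $Q_{I_l\cup I_n}x$. Both vectors are independent of $\tilde\Delta_l$, so (23) and (25) give $\chi_l-\chi_l^{(n)}=O(m^{-1/2})$.

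Both $\chi_l$ and $\chi_l^{(n)}$ have conditional mean zero given the areas outside the $l$-th triple, and $\chi_n^{(l)}$ is a function of those areas. The same holds with $l$ and $n$ exchanged. Therefore
$$
E[\chi_l\chi_n]=E[(\chi_l-\chi_l^{(n)})(\chi_n-\chi_n^{(l)})]=O(m^{-1}).
$$
It follows that $\bar\chi=L^{-1}\sum_l\chi_l$ satisfies $E\bar\chi^2\le C/(Lq)+C/m\le C/m$.

By Lemma 3, $(x^\top z_a)^2=(\kappa^\circ)^2(\xi^\top u_a)^2+O(m^{-1/2})$. When we substitute this, (24) and (26) into $\Xi$, the terms in $(\xi^\top u_a)^2$ cancel, leaving
$$
\Xi=(\kappa^\circ)^2(\xi^\top\Sigma_a\xi-\bar\chi)+O(m^{-1/2}).
$$
Since $\xi^\top\Sigma_a\xi$ has slope $O(m^{-1/2})$, inequality (1) completes the proof. □

By polarization, the bound in Theorem 2(2) holds for every entry of the matrix. The next theorem shows that its rate is optimal for every design, even among biased estimators.

**Theorem 3.** *Assume (A1)–(A3), normality and $\Psi\le(\overline d-m^{-1/2})I$. For each unit vector $x$, there is $\Psi'\ge\Psi$ with $\|\Psi'-\Psi\|=m^{-1/2}$ such that every real statistic $\hat g$ satisfies*
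$$
\max_{A\in\{\Psi,\Psi'\}}E_A\Big[\big\{\hat g-x^\top\mathrm{MSEM}_A(\hat\theta_a^{EB})x\big\}^2\Big]\ge\frac cm ,
$$
*where the subscript indicates the covariance matrix of the random effects.*

**Proof.** Let $e$ be the unit vector in the direction of $\Sigma_a^{-1}D_ax$, and put $\Psi'=\Psi+m^{-1/2}ee^\top$. By the Sherman–Morrison formula, passing from $\Psi$ to $\Psi'$ increases $x^\top G_{1a}x$ by at least $cm^{-1/2}$.

The contraction $\mathcal F$, and hence $\bar Q$, changes by $O(m^{-1/2})$. Consequently $\delta_i$, $\mathcal L$ and $\bar U$ change by $O(\rho m^{-1/2})$. Since $\kappa\bar Q-\Sigma_a^{-1}=O(\rho)$, the matrix $G_{3a}^*$ also changes by $O(\rho m^{-1/2})$. Both $G_{2a}$ and the remainder in Theorem 1 are $O(m^{-1})$. As $\rho$ and $1/m$ are small, the two target values differ by at least $cm^{-1/2}$.

The Kullback–Leibler divergence between the two laws is at most $C/m$ for each area, and so at most $C$ in total. Two laws with divergence at most $C$ have densities satisfying $\int\min(p,p')\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). Integrating the sum of the two squared errors against $\min(p,p')$ proves the claim. □

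## 5 Illustrative Examples

### 5.1 Failure of the fixed-dimensional formulas

The estimator of Ito and Kubokawa (2018) is
$$
\mathrm{msem}(\hat\theta_a^{EB})=(G_{1a}+G_{2a}+2G_{3a}+G_{4a})(\hat\Psi^+).
$$
Here $G_{4a}=-D_a\Sigma_a^{-1}\mathcal B(\Psi)\Sigma_a^{-1}D_a$ for $\hat\Psi_0$, and $G_{4a}=0$ for $\hat\Psi_1$.

**Theorem 4.** *Let the random effects be normal, with $X_i=I_k$, $\Psi=D_a=I/2$ and $D_i=3I/2$ for $i\ne a$. For large $m$ and $k\le cm$,*
$$
\begin{aligned}
\mathrm{MSEM}(\hat\theta_a^{EB})-(G_{1a}+G_{2a}+G_{3a})&=\tfrac{65}4\rho^2I+O(\rho^3+m^{-1}),\\
E[\mathrm{msem}(\hat\theta_a^{EB})]-\mathrm{MSEM}(\hat\theta_a^{EB})&=-\tfrac94\rho^2I+O(\rho^3+m^{-1}).
\end{aligned}
$$

**Proof.** Write $\doteq$ for equality up to $O(\rho^3+m^{-1})$. Since $\Sigma_a=I$ and $\Sigma_i=2I$ for $i\ne a$, we have $\bar Q=\gamma I$ and $\bar Q^2+\bar U=\gamma_2I$, where
$$
\frac1\gamma\doteq1-\frac{4\rho\gamma}{1+2\rho\gamma},\qquad
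\gamma_2\doteq\gamma^2+\frac{4\rho\gamma^2}{(1+2\rho\gamma)^2}\gamma_2,\qquad
\kappa=\frac1{1+\rho\gamma}.
$$
Expanding in $\rho$ gives
$$
\gamma\doteq1+4\rho+24\rho^2,\qquad \gamma_2\doteq1+12\rho+128\rho^2,\qquad \kappa\doteq1-\rho-3\rho^2 .
$$
Thus
$$
G_{3a}^*=\tfrac14(\kappa^2\gamma_2-2\kappa\gamma+1)I\doteq(\rho+\tfrac{65}4\rho^2)I .
$$
Also $G_{1a}=I/4$, $G_{2a}\doteq0$ and $G_{3a}\doteq\rho I$. Theorem 1 gives the first assertion.

Since $\hat\Psi^++D_i=R^{-1}+I$ for $i\ne a$,
$$
\mathrm{msem}(\hat\theta_a^{EB})=\frac12I+\frac14\Big\{-R+\frac2m\mathrm{tr}(I+R)\,(R+R^2)\Big\}+O(m^{-1}).
$$
By Lemma 1(2), both $x^\top(R-Q)x$ and
$$
x^\top(R^2-Q^2)x=2x^\top(R-Q)Qx+|(R-Q)x|^2
$$
are $O(m^{-1})$. Lemma 4 and (14) then give $ER\doteq\gamma I$, $ER^2\doteq\gamma_2I$ and $m^{-1}\mathrm{tr}R=\rho\gamma+O(m^{-1})$. Hence
$$
E[\mathrm{msem}(\hat\theta_a^{EB})]\doteq\Big[\frac12+\frac14\{-\gamma+2\rho(1+\gamma)(\gamma+\gamma_2)\}\Big]I\doteq\Big(\frac14+\rho+14\rho^2\Big)I .
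$$
Subtracting the MSEM gives the second assertion. □

Thus neither fixed-dimensional formula is second-order correct when $k/\sqrt m\to\infty$ and $k/m$ stays small. If $k/m$ tends to a small positive limit, the earlier estimator understates every diagonal element by an amount bounded away from zero. In the same setting, the approximation of Theorem 1 has error $O(m^{-1})$, and the entries of (22) are unbiased and $\sqrt m$-consistent.

### 5.2 Equal sampling covariances

Suppose that the random effects are normal, $X_i=I_k$ and $\Sigma_i=\Sigma$ for all $i$. Then $m(\hat\Psi_0+D_a)$ is Wishart with $m-1$ degrees of freedom. For $\hat\Psi=\hat\Psi_0$, exchangeability and the mean of the inverse Wishart distribution show that the third term in (9) is
$$
\Big(\frac{k+2}{m-k-2}-\frac1m\Big)D_a\Sigma^{-1}D_a,
$$
apart from the negligible effect of truncation. Our equations give $\bar Q=\Sigma^{-1}/(1-\rho)$, $\kappa=1-\rho$ and
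$$
G_{3a}^*=\frac{k+1}{m-k-1}D_a\Sigma^{-1}D_a .
$$
The difference has exact order $k/m^2$. Hence the order of the remainder in Theorem 1 is attained when $k\asymp m$.

Two limitations should be noted. Condition (A3) restricts the error bounds to the range in which truncation of $\hat\Psi$ is rare, and we have not identified the largest admissible ratio $k/m$. Also, Theorem 2(2) concerns each fixed linear combination rather than the operator norm, and the estimator (22) need not be nonnegative definite.
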